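\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Short Deterministic Convergence Proof for\\ Stochastic Scale Invariant Power Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim, Kim and Klabjan that stochastic scale invariant power iteration (S-SCI-PI) converges linearly. The theorem bounds a ratio of two expectations, and its original proof combines a stability argument with recursions for three second moments. We show that the recursions are unnecessary: under the same hypotheses, the optimality gap contracts at the stated rate for every sequence of mini-batches. The proof is a Taylor expansion followed by one induction over an epoch. It keeps all the original constants and does not use three of the five original bounds on the step size.
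\end{abstract}

\section{Introduction}
We consider the \textit{finite-sum scale invariant problem}
\begin{equation}\label{prob:main}
\max\ f(x)=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{subject to}\quad x\in\mathbb{R}^d,\ \|x\|=1,
\end{equation}
in which either all components satisfy $f_i(ax)=|a|^pf_i(x)$, or all satisfy $f_i(ax)=f_i(x)+\log_b|a|$. In the second case we put $p=0$. Norms are Euclidean for vectors and spectral for matrices. Principal component analysis (PCA) is an example with $p=2$.

Scale invariant power iteration \citep{kim2023scale} solves \eqref{prob:main} locally by replacing the iterate with its normalized gradient. For PCA, the variance reduction of \citet{johnson2013} led to the stochastic power methods of \citet{shamir2015} and \citet{kim2020}. \citet{kim2023stochastic} joined these two lines of work in S-SCI-PI and applied it to nonnegative matrix factorization. Their main result, Theorem~3.6, gives an explicit linear rate for a ratio of two expectations that measures the optimality gap.

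Their proof has two stages. The first and longest (their Lemma~3.2) shows that no realization leaves the initial neighborhood of the solution, with separate arguments for large batches and for small steps. The second (their Lemmas~3.3--3.5) obtains the rate by deriving, solving and comparing recursions for three second moments. We are not aware of a later simplification.

In this work, we observe that the hypotheses of the first stage already force contraction. We rescale each iterate so that its component along the solution is one. The remaining component $w_t$ has length equal to the tangent of the angle to the solution, and the sampling error is at most $\sqrt L\,\|w_t-w_0\|$ for a constant $L$ that depends on the batch size. A large batch makes the first factor small, and a small step makes the second factor small. In both cases even the worst mini-batch cancels only part of the progress of the power step.

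The ingredients have precedents. Our expansion of one step is that of \citet[Lemma~3.1]{kim2023stochastic} in a different normalization, and we prove it again. Following the tangent of the angle under adversarial perturbations is the approach of \citet[Lemma~2.3]{hardt2014} to the noisy power method. Bounding the error of an old gradient by the distance traveled since it was computed is standard for incremental methods \citep{gurbuzbalaban2017}. Linear convergence of variance reduction without random sampling is known for strongly convex sums processed in cyclic order \citep{malinovsky2021}.

This note makes two contributions.
\begin{itemize}
\item We prove the theorem of \citet{kim2023stochastic}, with its hypotheses and rate unchanged, by an induction that treats large batches and small steps together. No moment is estimated, and unbiasedness is not used.
\item The same proof gives a stronger conclusion from weaker hypotheses. The rate holds for every sequence of mini-batches, and the admissible step size does not shrink to zero as the initial iterate approaches the solution.
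\end{itemize}
Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:final} comments on their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Algorithm}\label{sec:algorithm}
S-SCI-PI takes a step size $\eta\in(0,1]$, a batch size $s$, an epoch length $m\ge1$ and a unit vector $\tilde x_0$. For $S\subset\{1,\dots,n\}$, write $f_S=|S|^{-1}\sum_{i\in S}f_i$. Epoch $T=0,1,\dots$ starts at $x_0=\tilde x_T$. For $t=0,\dots,m-1$, it draws a uniformly random set $S_t$ of size $s$ and computes
\begin{equation}\label{eq:update}
\begin{aligned}
g_t&=\nabla f_{S_t}(x_t)+\frac{|x_t^\top x_0|^{p-1}}{\|x_0\|^{2(p-1)}}\big[\nabla f(x_0)-\nabla f_{S_t}(x_0)\big],\\
x_{t+1}&=(1-\eta)x_t+\eta\,g_t/\|x_t\|^{p-2}.
\end{aligned}
\end{equation}
The epoch returns $\tilde x_{T+1}=x_m$. The scaling in \eqref{eq:update} reflects the identity
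\begin{equation}\label{eq:homogeneity}
\nabla f_i(ax)=a^{p-1}\nabla f_i(x)\qquad(a>0),
\end{equation}
which follows by differentiating the definition of scale invariance.

\section{Convergence Analysis}\label{sec:analysis}
We work in the setting of \citet{kim2023stochastic}. Each $f_i$ is twice continuously differentiable away from the origin. So is each partial derivative $\nabla_jf$, whose Hessian is denoted by $H_j$. Fix a local solution $x^*$ of \eqref{prob:main}, with $\nabla f(x^*)=\lambda^*x^*$. Differentiating \eqref{eq:homogeneity} at $a=1$ shows that $x^*$ is an eigenvector of $\nabla^2f(x^*)$. Extend it to an orthonormal eigenbasis $v_1=x^*,v_2,\dots,v_d$ with eigenvalues $\lambda_1,\dots,\lambda_d$, and assume that $\lambda^*>\bar\lambda=\max_{k\ge2}|\lambda_k|$. Put
\[
P=I-x^*(x^*)^\top,\qquad A=\nabla^2f(x^*)+(\lambda^*-\lambda_1)x^*(x^*)^\top.
\]
Then $Ax^*=\lambda^*x^*$, and $A$ maps the range of $P$ into itself with norm $\bar\lambda$.

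Next, we recall the constants. Let $Y=(y^1,\dots,y^d)$ range over tuples of nonzero points of the closed unit ball. Let $F_i(Y)=(\lambda^*-\lambda_1)\mathbf{1}_{i=1}I+\sum_jv_{ij}H_j(y^j)$, and let $G_S(Y)$ be the matrix whose $j$-th row is that of $\nabla^2(f_S-f)(y^j)$. We assume that $M$ and $L$ are finite numbers with
\begin{equation}\label{def:ML}
M\ge\sup_{\|x\|=1,\,Y}\Big(\sum_{i=1}^d\big(x^\top F_i(Y)x\big)^2\Big)^{1/2},\qquad
L=\sup_{|S|=s,\,Y}\|G_S(Y)\|^2.
\end{equation}
The constant $M$ of \citet{kim2023stochastic} is the larger of the first supremum and one other quantity, so it is an admissible choice.

The hypotheses and the rate depend on $\tilde x_0$, which we therefore regard as given. We abbreviate
\begin{equation}\label{def:constants}
\begin{gathered}
\Delta=1-\tilde x_0^\top x^*,\qquad \mu=M\sqrt\Delta,\qquad \gamma=\lambda^*-\bar\lambda-2\mu,\\
c=\frac{1-\eta}{\eta},\qquad h=\frac1{c+\lambda^*-\mu},\qquad
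\rho=\frac{mh\gamma}2=\frac{\eta m(\lambda^*-\bar\lambda-2M\sqrt\Delta)}{2\big(1-\eta+\eta(\lambda^*-M\sqrt\Delta)\big)}.
\end{gathered}
\end{equation}
Here $\gamma$ is an effective eigen-gap, $h$ is an effective step size, and $\rho$ is the rate in the original theorem. We will use the identity
\begin{equation}\label{eq:identity}
c+\bar\lambda+\mu=1/h-\gamma.
\end{equation}
Our analysis needs only the conditions
\begin{equation}\label{eq:condition}
\Delta\le1-\frac1{\sqrt2},\qquad \gamma>0,\qquad mh\gamma\le\frac12,\qquad
\sqrt{32L}\,\min\{1,\,2mh\lambda^*\}\le\gamma.
\end{equation}
Note that $\gamma>0$ implies $h>0$.

For $x^\top x^*>0$, let $w(x)=Px/(x^\top x^*)$, and write $w_t=w(x_t)$. Thus $x/(x^\top x^*)=x^*+w(x)$, and $\|w(x)\|$ is the tangent of the angle between $x$ and $x^*$. The first condition in \eqref{eq:condition} gives $\|w(\tilde x_0)\|\le1$. We begin by writing an inner iteration as a power step with two errors.

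\begin{lemma}\label{lem:step}
Assume \eqref{eq:condition}. If $x_0^\top x^*$, $x_t^\top x^*$ and $x_t^\top x_0$ are positive and $\|w_t\|\le\|w(\tilde x_0)\|$, then for every mini-batch $S_t$,
\[
\frac{x_{t+1}}{\eta\,x_t^\top x^*}=(c+\lambda^*)x^*+(cI+A)w_t+u_t+\xi_t,
\]
where $\|u_t\|\le\mu\|w_t\|$ and $\|\xi_t\|\le\sqrt L\,\|w_t-w_0\|$.
\end{lemma}

The vector $u_t$ is a Taylor remainder and $\xi_t$ is the sampling error. They are controlled by the distances from $w_t$ to $0$ and to $w_0$, respectively. The next lemma bounds these two distances together.

\begin{lemma}\label{lem:epoch}
Assume \eqref{eq:condition}. Suppose that an epoch starts with $x_0^\top x^*>0$ and $r=\|w_0\|\le\|w(\tilde x_0)\|$. Then for every choice of mini-batches and all $0\le t\le m$,
\begin{equation}\label{eq:induction}
x_t^\top x^*>0,\qquad \|w_t\|\le\Big(1-\frac{th\gamma}3\Big)r,\qquad \|w_t-w_0\|\le4th\lambda^*r.
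\end{equation}
\end{lemma}

Chaining the epochs gives a bound for each realization. That bound passes directly to the optimality gap of \citet{kim2023stochastic},
\[
\tilde\delta_T=\frac{E\big[\sum_{k=2}^d(\tilde x_T^\top v_k)^2\big]}{E[(\tilde x_T^\top v_1)^2]}
=\frac{E[\|P\tilde x_T\|^2]}{E[(\tilde x_T^\top x^*)^2]},\qquad \tilde\delta_0=\|w(\tilde x_0)\|^2.
\]

\begin{theorem}\label{thm:main}
Under \eqref{eq:condition}, for every sequence of mini-batches and every $T\ge0$, we have $\tilde x_T^\top x^*>0$ and $\|w(\tilde x_T)\|^2\le(1-\rho)^T\tilde\delta_0$. Consequently, $\tilde\delta_T\le(1-\rho)^T\tilde\delta_0$.
\end{theorem}

It remains to recover the original theorem. Its statement involves $\sigma=\|\nabla^2f(x^*)\|$, the variance $K=\sup_YE_S[\|G_S(Y)\|^2]$, the value $L_0$ of $L$ for $s=1$, and
\begin{align*}
\theta_1&=\lambda^*+\sigma+M\sqrt{\Delta/2}+2\sqrt L, &
\theta_2&=\gamma-4\sqrt{L\Delta},\\
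\nu_1&=1-\lambda^*+2\theta_1m\sqrt{2\Delta}, &
\nu_2&=m\lambda^*+1-(m+1)(\bar\lambda+\mu),\\
\nu_3&=1-\bar\lambda-\mu+\frac{128L\theta_1\lambda^*m^2}{\theta_2^2\,\bar\lambda\,\Delta^{3/2}}, &
\nu_4&=1-\lambda^*-\mu+\max\Big(\sqrt{Km},\frac{64K}\gamma\Big),\\
\nu_5&=1-\lambda^*+\mu+\max\Big(2m\gamma,\frac{4m\mu}{\log2}\Big).
\end{align*}
As in the original statement, a condition on $\nu_3$ or $\nu_4$ presupposes that the denominator in it is nonzero.

\begin{corollary}[Theorem 3.6 of \citealp{kim2023stochastic}]\label{cor:original}
Let $m$ be any positive integer, and suppose that
\begin{enumerate}
\item[(a)] $\Delta\le\min\big\{1-1/\sqrt2,\ (\lambda^*-\bar\lambda)^2/\big(4(M+2\sqrt{L_0})^2\big)\big\}$;
\item[(b)] $L\le\gamma^2/32$ or $\eta\le1/\max(1,\nu_1,\nu_2,\nu_3)$;
\item[(c)] $\eta\le1/\max(1,\nu_4,\nu_5)$.
\end{enumerate}
Then \eqref{eq:condition} holds. For any $\epsilon>0$, we have $\tilde\delta_\tau\le\epsilon$ as soon as the number of epochs $\tau$ is at least $\lceil(1/\rho)\log(\tilde\delta_0/\epsilon)\rceil$.
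\end{corollary}

The proof does not use $\nu_1$, $\nu_2$, $\nu_4$ or $K$. Moreover, for $L>0$ the bound $\eta\le1/\nu_3$ forces $\eta=O(\Delta^{3/2}/m^2)$ as $\Delta\to0$. In contrast, \eqref{eq:condition} allows a step size of order $1/m$ for every batch size, uniformly for small $\Delta$.

\section{Final Remarks}\label{sec:final}
Under the hypotheses of \citet{kim2023stochastic}, the linear convergence of S-SCI-PI is a deterministic fact. It therefore also holds for cyclic, reshuffled and adaptively chosen mini-batches. Like the original theorem, the result is local and concerns a single problem \eqref{prob:main}. It does not address the alternating scheme used for matrix factorization.

The constants can also be localized. The proof uses \eqref{def:ML} only on the two segments that appear in the proof of Lemma~\ref{lem:step}, and both lie within distance $3\sqrt{2\Delta}$ of $x^*$. Theorem~\ref{thm:main} thus remains true with the suprema restricted to that neighborhood, where they are finite whenever $\Delta<1/18$. This matters for $p<3$, since $H_j$ is homogeneous of degree $p-3$ and is then unbounded near the origin unless it vanishes.

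\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $z_t=x^*+w_t$, $y_t=x_t/\|x_t\|=z_t/\|z_t\|$, $\hat y=(y_t^\top y_0)y_0$ and $\phi=f_{S_t}-f$. By \eqref{eq:homogeneity},
$g_t=\|x_t\|^{p-1}[\nabla f(y_t)+\nabla\phi(y_t)-\nabla\phi(\hat y)]$.
Dividing the update by $\eta\,x_t^\top x^*$ gives the stated identity with
\[
u_t=\|z_t\|\big(\nabla f(y_t)-Ay_t\big),\qquad
\xi_t=\|z_t\|\big(\nabla\phi(y_t)-\nabla\phi(\hat y)\big).
\]
The segments $[\hat y,y_t]$ and $[x^*,y_t]$ lie in the unit ball. They avoid the origin because $y_t^\top y_0>0$ and $y_t^\top x^*>0$.

On the first segment, $\|\nabla^2\phi(y)\|=\|G_{S_t}(y,\dots,y)\|\le\sqrt L$. Since $\|z_t\|\hat y$ is the point nearest to $z_t$ on the line spanned by $z_0$,
\[
\|\xi_t\|\le\sqrt L\,\big\|z_t-\|z_t\|\hat y\big\|\le\sqrt L\,\|z_t-z_0\|=\sqrt L\,\|w_t-w_0\|.
\]

On the second segment, put $b=y_t-x^*$ and $\Delta_t=1-y_t^\top x^*=\|b\|^2/2$. Then
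$Ay_t=\lambda^*x^*+\nabla^2f(x^*)b-\frac12(\lambda^*-\lambda_1)\|b\|^2x^*$.
Taylor's theorem, applied to each $\nabla_jf$, gives a tuple $Y$ of points of the segment such that
\[
v_i^\top\big(\nabla f(y_t)-Ay_t\big)=\tfrac12\,b^\top F_i(Y)b\qquad(1\le i\le d).
\]
Hence $\|u_t\|\le M\Delta_t\|z_t\|$. We have $\Delta_t\le\Delta$ because $\|w_t\|\le\|w(\tilde x_0)\|$, and also $\Delta_t\le1-(y_t^\top x^*)^2=\|w_t\|^2/\|z_t\|^2$. The geometric mean of these two bounds yields $\|u_t\|\le\mu\|w_t\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $r_t=(1-th\gamma/3)r$. By \eqref{eq:condition}, $5r/6\le r_t\le r\le1$ for $0\le t\le m$. The claim is clear for $t=0$. Assume it for some $t<m$. The number $x_t^\top x_0$ has the sign of $1+w_t^\top w_0$, which is positive because $t=0$ or $\|w_t\|<1$. So Lemma~\ref{lem:step} applies, and \eqref{eq:induction} and \eqref{eq:condition} give
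\[
\|u_t\|\le\mu r_t\le\mu,\qquad
\|\xi_t\|\le\sqrt L\,\min\{2r,\,4mh\lambda^*r\}\le\gamma r/\sqrt8.
\]
Put $e=u_t+\xi_t$. Since $\|P\xi_t\|+|\xi_t^\top x^*|\le\sqrt2\,\|\xi_t\|$, we have
\begin{equation}\label{eq:error}
\|Pe\|+q\,|e^\top x^*|\le\mu r_t+\mu q+\gamma r/2\qquad(0\le q\le1).
\end{equation}
The component of $x_{t+1}/(\eta\,x_t^\top x^*)$ along $x^*$ is
\[
D=c+\lambda^*+e^\top x^*\ge1/h-\gamma\ge1/(2h).
\]
Therefore $x_{t+1}^\top x^*>0$, which is the first claim, and
\begin{equation}\label{eq:recursion}
Dw_{t+1}=(cI+A)w_t+Pe.
\end{equation}
For the second claim, take norms in \eqref{eq:recursion} and subtract $Dr_{t+1}$. Using \eqref{eq:error} with $q=r_{t+1}$ and then \eqref{eq:identity}, we get
\begin{align*}
D\big(\|w_{t+1}\|-r_{t+1}\big)
&\le(c+\bar\lambda+\mu)r_t-(c+\lambda^*-\mu)r_{t+1}+\frac{\gamma r}2\\
&=\frac{r_t-r_{t+1}}h-\gamma r_t+\frac{\gamma r}2
=\gamma\Big(\frac{5r}6-r_t\Big)\le0.
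\end{align*}
For the third claim, subtract $Dw_t$ from \eqref{eq:recursion} and use \eqref{eq:error} with $q=r$:
\[
D\|w_{t+1}-w_t\|=\big\|(A-\lambda^*I)w_t+Pe-(e^\top x^*)w_t\big\|
\le\Big(\bar\lambda+\lambda^*+2\mu+\frac\gamma2\Big)r\le2\lambda^*r.
\]
Thus $\|w_{t+1}-w_t\|\le4h\lambda^*r$, and the triangle inequality completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $0<\rho\le1/4$, Lemma~\ref{lem:epoch} with $t=m$ gives $x_m^\top x^*>0$ and
\[
\|w_m\|^2\le(1-2\rho/3)^2\|w_0\|^2\le(1-\rho)\|w_0\|^2.
\]
The hypothesis of that lemma holds for the first epoch, and by this bound it passes from each epoch to the next. Hence every realization satisfies $\tilde x_T^\top x^*>0$ and
\[
\|P\tilde x_T\|^2\le(1-\rho)^T\,\tilde\delta_0\,(\tilde x_T^\top x^*)^2.
\]
Taking expectations of both sides gives $\tilde\delta_T\le(1-\rho)^T\tilde\delta_0$.
\end{proof}

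\begin{proof}[Proof of Corollary~\ref{cor:original}]
The first condition in \eqref{eq:condition} is part of (a). Each $G_S$ is an average of matrices $G_{\{i\}}$, so $L\le L_0$, and (a) gives $\gamma\ge4\sqrt{L\Delta}$. Hence $0\le\theta_2\le\gamma$. Since $\gamma$ is a denominator in $\nu_4$, it is positive. Next, $1/\eta\ge\nu_5$ gives $1/h\ge2m\gamma$, which is the third condition.

The fourth condition is immediate if $L\le\gamma^2/32$. Otherwise $1/\eta\ge\nu_3$. By \eqref{eq:identity} and the inequalities $\theta_1\ge\bar\lambda$, $\theta_2\le\gamma$ and $\Delta\le1\le m$,
\[
\frac1h\ge c+\bar\lambda+\mu\ge\frac{128L\theta_1\lambda^*m^2}{\theta_2^2\,\bar\lambda\,\Delta^{3/2}}\ge\frac{128L\lambda^*m}{\gamma^2}.
\]
Therefore $32L\min\{1,2mh\lambda^*\}^2\le64Lmh\lambda^*\le\gamma^2$, and \eqref{eq:condition} holds. Theorem~\ref{thm:main} now gives $\tilde\delta_\tau\le\exp(-\rho\tau)\,\tilde\delta_0\le\epsilon$.
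\end{proof}

\end{document}
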